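# Candidate Generation and Promotion for Interacting Contents: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

An online content platform shortlists $K$ contents and then divides its traffic among them. We study this candidate generation and promotion (CGP) problem offline, with many user types, many periods, and contents that may substitute for one another. The reward is monotone, has diminishing returns, and is given by a value oracle. We determine the best polynomial-time approximation ratio in two models. When promotion is divisible, the reward is concave, and each user has $L$ slots, the threshold is an explicit constant $\alpha_L$, with $\alpha_1=0.4762\ldots$ and $\alpha_L\to1-1/e$. When promotion is discrete, the reward is any monotone submodular function, and the traffic budgets form a partition matroid, the threshold is $\beta=0.3526\ldots$. In both models, a randomized algorithm comes within any fixed $\epsilon$ of the threshold, and exceeding it by $\epsilon$ is NP-hard.

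Key words: Online content, Candidate generation, Submodular maximization, Contention resolution, Hardness of approximation

## 1. Introduction

A content platform cannot consider its whole corpus each time a user arrives. It first selects a short candidate list, and only listed contents compete for impressions. A good list must therefore anticipate how traffic will be divided and how adoption will spread afterwards.

Lin et al. (2021) formulated this decision as the CGP problem. Their model has one user type, and each content earns a separate reward. They proved that the value of a candidate set is submodular, so greedy selection achieves $1-1/e$. They left multiple user types and multiple periods as future directions, and observed that their structural argument does not extend to multiple types.

With a heterogeneous audience, two candidates can conflict in two ways. They may need impressions from the same users. Their diffusion may also end in the same audience, which needs only one of them. Either conflict alone is a familiar source of a $1-1/e$ loss. Together they destroy the submodularity of the first stage. What fraction of the optimum can a platform still secure? This paper gives the exact answer for two general classes of rewards.

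### 1.1. Contribution and organization

Let $N$ and $N'$ be independent Poisson variables with means $1$ and $L$. Define
$$\Theta=\min\Big\{1,\frac{L}{1+N'}\Big\},\qquad \alpha_L=\mathbb E\min\{1,N\Theta\},\qquad \beta=\mathbb E\big[1-e^{-N\Theta}\big]\ \text{ at } L=1. \tag{1}$$

- **The threshold for divisible promotion.** For monotone concave rewards with diminishing returns, the threshold is $\alpha_L$ for every fixed $L$. The algorithm evaluates contents in a randomly shrunken market, which grows back to its true size as the algorithm proceeds.
- **The threshold for discrete promotion.** Maximizing a monotone submodular function under a partition matroid, using elements from at most $K$ of a given family of disjoint groups, has threshold $\beta$. Without the group limit, the threshold is $1-1/e$.
- **One construction for both lower bounds.** In our hard instances, almost all candidates that reach a given audience face the same congestion, although the optimum faces none. The rewards are explicit sums of truncated linear functions, or coverage functions. The lower bounds use interaction between contents, and we do not claim them for separable rewards or for a particular Bass formula.

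Section 2 reviews related work. Sections 3 and 4 present the models and the theorems. Section 5 develops the algorithm, Section 6 proves hardness, and Section 7 concludes.

## 2. Literature Review

Three lines of research bear on our results.

### 2.1. Content promotion with diffusion

Lin et al. (2021) and its journal version (Lin et al. 2024) build on the model of Bass (1969). Both obtain $1-1/e$ through submodularity of the candidate set. At the individual level, Kempe et al. (2003) showed that standard network diffusions have submodular reach. Lakhotia and Kempe (2019) coordinate several campaigns under exposure limits by a reduction to matroid constraints. A limit on the number of contents used is not a matroid constraint on impressions.

### 2.2. Submodular maximization and contention resolution

Continuous greedy achieves $1-1/e$ under a matroid constraint (Calinescu et al. 2011). We use its time-weighted form with a linear cost (Feldman 2021). Dilations of a concave objective, which enter our potential, were used for online allocation by Patton (2025).

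Our rounding follows Chekuri et al. (2014) in combining a monotone acceptance rule with a correlation inequality. Here we must control the whole distribution of the share that a content receives. The constant $\alpha_1$ equals $\mathbb E[1/(1+\max\{N,N'\})]$, which Bruggmann and Zenklusen (2022) identified as the best guarantee of monotone contention resolution for bipartite matchings. Their upper bound concerns a class of rounding schemes. For CGP, the same constant limits all polynomial-time algorithms.

### 2.3. Tight hardness for coverage

Feige (1998) proved that $1-1/e$ is optimal for maximum coverage. Barman et al. (2021) obtained Poisson-type thresholds for concave coverage. We start from their label cover problem and add a tupling step, in the spirit of fortification (Moshkovitz 2014), to even out the use of the candidate budget. We know of no earlier determination of either threshold studied here.

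## 3. Response Model

This section describes how promotion turns into adoption.

### 3.1. Preliminaries

Let $\mathcal V$ be the set of contents and $I$ a set of traffic *pools*. A pool may represent one user type in one period. Each *placement* $e\in E$ belongs to one content $v(e)$ and draws on one pool.

We call $F:\mathbb R_+^E\to\mathbb R_+$ a *response function* if it is continuous and nondecreasing, $F(0)=0$, and $F(x+z)-F(x)$ is nonincreasing in $x$ for every $z\ge0$. Such a function is concave along nonnegative directions, and its increments are subadditive.

We repeatedly use the identity
$$\mathbb E[Mg(M)]=\mu\,\mathbb E[g(M+1)]\qquad\text{for } M\sim\mathrm{Poi}(\mu). \tag{2}$$

### 3.2. Fluid model

There is one placement for each content $v$ and pool $i$. The variable $x_{vi}\in[0,1]$ is the expected number of exposures per user, that is, $L$ times the promoting probability. The usage of pool $i$ is $u_i(x)=\sum_v x_{vi}$. The reward $R$ is any concave response function on $[0,1]^E$. We extend it by $F(x)=R(x\wedge\mathbf 1)$, which preserves these properties. Smaller exposure caps can be absorbed into $R$ in the same way.

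The objective of Lin et al. (2021) is a separable example with one pool. For another example, let contents of the same topic $\omega$ be substitutes, and let the fraction of type $j$ that has adopted the topic by period $t$ be
$$A_{j\omega}(t)=1-\exp\Big(-\sum_{\tau\le t}\sum_{v\in\omega}p_{jv}x_{v,(j,\tau)}-\sum_{j'}\sum_{r=1}^{t-1}q_{j'j}\gamma^rA_{j'\omega}(t-r)\Big).$$
This is a multi-type Bass recursion with decaying influence. Concave response functions are closed under nonnegative sums and under composition with $1-e^{-y}$, so total adoption is an admissible reward.

### 3.3. Individual model

A placement shows a content to a specified user at a specified time. Pool $i$ has a set $E_i$ of placements and an integer budget $b_i\ge1$. We put $u_i(x)=\sum_{e\in E_i}x_e/b_i$ and $L=1$. The reward $R:2^E\to\mathbb R_+$ is monotone and submodular, with $R(\emptyset)=0$. An example is the expected number of users reached by at least one content under independent cascades.

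Let $S_x$ contain each $e$ independently with probability $1-e^{-x_e}$. Then $F(x)=\mathbb E R(S_x)$ is a response function, and
$$\partial_eF(x)=\mathbb E[R(S_x\cup\{e\})-R(S_x)]. \tag{3}$$

## 4. Problem Setup

The CGP problem is
$$\begin{aligned}\underset{x,V}{\text{maximize}}\quad&R(x)\\ \text{subject to}\quad&|V|\le K,\\ &u_i(x)\le L&&\forall i\in I,\\ &0\le x_e\le\mathbb 1\{v(e)\in V\}&&\forall e\in E.\end{aligned} \tag{4}$$
In the individual model, $x$ must be integral. We write OPT for the optimal value and assume $1\le K\le|\mathcal V|$.

The value of a candidate set need not be submodular. Take $L=1$, two pools, and the fluid reward $\min\{1,x_{a1}+x_{b2}\}+x_{c2}$. The sets $\{b\}$, $\{a,b\}$ and $\{b,c\}$ have value 1, while $\{a,b,c\}$ has value 2.

THEOREM 1. *Fix $\epsilon>0$ and an integer $L\ge1$. Given a value oracle for $R$, a randomized polynomial-time algorithm returns a feasible solution of (4). Its expected reward is at least $(\alpha_L-\epsilon)\mathrm{OPT}$ in the fluid model and at least $(\beta-\epsilon)\mathrm{OPT}$ in the individual model.*

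THEOREM 2. *Fix $\epsilon>0$ and an integer $L\ge1$.*

(i) *In the fluid model, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le\alpha_L+\epsilon$, even when $R$ is an explicit average of functions $\min\{1,\sum_{e\in A}x_e\}$.*

(ii) *In the individual model, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le\beta+\epsilon$, even when $R$ is an explicit coverage function.*

## 5. Algorithm

We treat both models together, writing $\kappa=\alpha_L$ or $\kappa=\beta$ as appropriate. Normalize $R(\mathbf 1)=1$, so that $0\le F\le1$. A single placement is feasible, so $\mathrm{OPT}\ge1/|E|$. Put $\eta=\epsilon/|E|\le\epsilon\,\mathrm{OPT}$.

A *plan* for content $v$ is a vector $z\in[0,1]^E$ that is supported on the placements of $v$ and has $u_i(z)\le1$ for all $i$. A *portfolio* is a finite list of plans $z_c$ with probabilities $\lambda_c$. A content may have several plans. The portfolio's *sample* $\mathcal C$ contains each $c$ independently with probability $\lambda_c$, and its *sum* is $Z=\sum_{c\in\mathcal C}z_c$. The variable $\Theta$ is always independent of $Z$.

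We first show that resolving congestion costs no more than multiplying all of $Z$ by the single random number $\Theta$. We then construct a portfolio for which $\mathbb EF(\Theta Z)$ is large.

### 5.1. Promotion from a portfolio

LEMMA 1. *Let $u_c,y_c\in[0,1]$ and $\sum_c\lambda_cu_c\le L$. Then*
$$\mathbb E\min\Big\{L,\sum_{c\in\mathcal C}u_cy_c\Big\}\ge\sum_c\lambda_cu_c\,\mathbb E\min\{y_c,\Theta\}.$$

*Proof of Lemma 1:* Let $M_c\sim\mathrm{Poi}(\lambda_cu_c)$ be independent. For any concave nondecreasing $g$,
$$\lambda_c\,(g(u_c)-g(0))\ge\lambda_cu_c\,(g(1)-g(0))\ge\mathbb Eg(M_c)-g(0).$$
Replacing $u_c\mathbb 1\{c\in\mathcal C\}$ by $M_c$, one index at a time, therefore cannot increase the left-hand side. Add a dummy index with $y_c=0$, so that $M=\sum_cM_c$ has mean $L$. For $M>0$,
$$\min\Big\{L,\sum_cM_cy_c\Big\}\ge\sum_cM_c\min\{y_c,L/M\}.$$
Take expectations and apply (2) to each $M_c$. □

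PROPOSITION 1. *Suppose that $K\ge\epsilon^{-3}$, that $\sum_c\lambda_c\le(1-\epsilon)K$, and that $\sum_c\lambda_cu_i(z_c)\le L$ for all $i$. In randomized polynomial time, one can find a feasible solution with expected reward at least $(1-\epsilon)\mathbb EF(\Theta Z)-\eta$.*

*Proof of Proposition 1:* Let $J=\lceil6/\eta\rceil$. Cut each nonzero restriction of a plan $z_c$ to a pool $i$ into $J$ equal vectors. We call these the *pieces* $\pi=(j,c,i)$, $j\in[J]$. Such a piece has size $u_i(z_c)/J$. Order all pieces lexicographically, with $j$ first.

Let $m_\pi(\mathcal C)$ be the increase in $F$ when $\pi$ is added to the sum of all earlier pieces of the plans in $\mathcal C\cup\{c\}$. It is nonnegative and nonincreasing in $\mathcal C$. Put $w_\pi=\mathbb Em_\pi(\mathcal C)$. Telescoping gives
$$\sum_{\pi=(j,c,i):\ j\le j_0}\lambda_cw_\pi=\mathbb EF(j_0Z/J)\qquad(0\le j_0\le J). \tag{5}$$

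*The rule.* Draw $\mathcal C$, and set $x=0$ if $|\mathcal C|>K$. Otherwise, each pool accepts the sampled pieces in decreasing order of density $d_\pi=w_\pi/\mathrm{size}(\pi)$ until its capacity $L$ is used. Ties are broken in a fixed order, and the last piece may be accepted fractionally. Let $x$ be the accepted sum.

Let $a_\pi(\mathcal C)$ be the fraction of $\pi$ that its pool would accept from the sample $\mathcal C\cup\{c\}$, disregarding the limit $K$. This is also nonincreasing in $\mathcal C$.

*Separating acceptance from marginal value.* Add the accepted pieces in lexicographic order. By diminishing returns,
$$F(x)\ge\mathbb 1\{|\mathcal C|\le K\}\sum_{\pi:\ c\in\mathcal C}a_\pi(\mathcal C)\,m_\pi(\mathcal C).$$
Given $c\in\mathcal C$, the three factors are nonnegative nonincreasing functions of the other inclusion variables, which are independent. By Harris's inequality, the mean of their product is at least the product of their means. By Chebyshev's inequality, the indicator has mean at least $1-1/(\epsilon^2K)\ge1-\epsilon$. Hence
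$$\mathbb EF(x)\ge(1-\epsilon)\sum_\pi\lambda_c\,\mathbb E[a_\pi]\,w_\pi. \tag{6}$$

*Evaluating a pool.* Fix $i$, and let $y_c(\tau)=|\{j:d_{(j,c,i)}>\tau\}|/J$. The contribution of pool $i$ to the sum in (6) is
$$\int_0^\infty\mathbb E\min\Big\{L,\sum_{c\in\mathcal C}u_i(z_c)y_c(\tau)\Big\}\,d\tau.$$
Apply Lemma 1, together with
$$\min\{y_c(\tau),\Theta\}\ge|\{j\le J\Theta:d_{(j,c,i)}>\tau\}|/J.$$
The contribution is then at least $\sum_{j,c}\lambda_cw_{(j,c,i)}\mathbb P(j\le J\Theta)$. By (5) and concavity along rays, the total over all pools is at least
$$\mathbb EF(\lfloor J\Theta\rfloor Z/J)\ge\mathbb EF(\Theta Z)-\mathbb E\frac1{J\Theta}\ge\mathbb EF(\Theta Z)-\frac\eta2,$$
where we used $\mathbb E[1/\Theta]\le3$.

*Implementation.* Before drawing $\mathcal C$, compute nonnegative sample estimates $\hat w_\pi$ with $\mathbb E\sum_\pi|\hat w_\pi-w_\pi|\le\eta/4$, and order the pieces using these. Inequality (6) holds for any fixed acceptance order. Each pool solves a fractional knapsack problem optimally for $\hat w$, so the additional expected loss is at most $\eta/2$.

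In the fluid model, output $x\wedge\mathbf 1$. In the individual model, the vector $(1-e^{-x_e})_e$ lies in the partition matroid polytope. Randomized pipage rounding (Calinescu et al. 2011) turns it into a feasible set within its support, with expected reward at least $F(x)$. □

### 5.2. Generating the portfolio

The algorithm runs for $n$ rounds. With $k$ rounds remaining, it evaluates promotion by a function $H_k$, which has an associated number $\rho_k$.

In the fluid model, let $B_k\sim\mathrm{Bin}(k,1/n)$ be independent of $\Theta$, and define
$$U_k=(1-\Theta B_k)_+,\qquad H_k(x)=\mathbb E\big[U_kF(\Theta x/U_k)\big],\qquad\rho_k=\mathbb EU_k.$$
The integrand is zero when $U_k=0$. It is the reward in a market shrunk to a fraction $U_k$ of its size.

In the individual model, let $a=1-e^{-\Theta}$, and define
$$W_k=(1-a/n)^k,\qquad H_k(x)=\mathbb E\big[W_kF(\Theta x)\big],\qquad\rho_k=\mathbb EW_k.$$

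In both models, $H_k$ is nondecreasing with values in $[0,1]$, $H_k(0)=0$, $H_0(x)=\mathbb EF(\Theta x)$, and $\rho_0=1$. Moreover,
$$1-\rho_n\ge\kappa. \tag{7}$$
In the fluid model, (7) follows from the Poisson replacement used in Lemma 1. In the individual model, it follows from $(1-a/n)^n\le e^{-a}=\mathbb E[e^{-N\Theta}\mid\Theta]$.

Fix an optimal solution $o=\sum_vo_v$, where $o_v$ is its plan for content $v$.

LEMMA 2. *Let $X$ be the sum of a portfolio, let $0\le k<n$, and put $\Gamma(z)=\mathbb E[H_k(X+z)-H_k(X)]$. There are numbers $g_v$, equal to zero when $o_v=0$, with the following properties.*

(i) $\frac1n\sum_vg_v\ge\mathbb E[H_{k+1}(X)-H_k(X)]+(\rho_k-\rho_{k+1})\mathrm{OPT}$.

(ii) *Given $v$, prices $p\in[0,B]^I$ and $\zeta>0$, one can find a plan $z$ for $v$ such that*
$$\Gamma(z)-p\cdot u(z)\ge g_v-p\cdot u(o_v)-\zeta.$$
*For failure probability $\delta$, the time is polynomial in $n$, $B$, $1/\zeta$, $1/\delta$, and the sizes of the instance and the portfolio.*

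The proof is in Appendix A.

**Algorithm 1** Portfolio generation

Start with an empty portfolio, $B=2/\epsilon$ and $p^1=0$. For $r=1,\dots,n$:

1. Apply Lemma 2(ii) to every content, using the current portfolio, $k=n-r$ and the prices $p^r$.
2. Estimate each profit $\Gamma(z)-p^r\cdot u(z)$ within $\zeta$. Append the $K$ plans with the largest estimates, each with probability $1/n$. Let $u^r$ be the sum of their usage vectors.
3. Let $p^{r+1}$ be the projection of $p^r+\frac{B}{(K+L)\sqrt n}(u^r-L\mathbf 1)$ onto $[0,B]^I$.

PROPOSITION 2. *For suitable polynomially bounded $n$ and $1/\zeta$, with probability at least $1-\epsilon$, Algorithm 1 returns a portfolio satisfying*
$$\sum_c\lambda_c=K,\qquad\sum_c\lambda_cu_i(z_c)\le L+\epsilon\quad\forall i,\qquad\mathbb EF(\Theta Z)\ge\kappa\,\mathrm{OPT}-\eta.$$

*Proof of Proposition 2:* Use enough samples that all subroutines succeed with probability at least $1-\epsilon$, and fix such an outcome. Let $X^r$ be the sum of the portfolio after round $r$.

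Compare the selected contents with the optimal candidate set, padded to size $K$. Since $u(o)\le L\mathbf 1$,
$$\sum_{z\text{ selected}}\Gamma(z)\ge\sum_vg_v+p^r\cdot(u^r-L\mathbf 1)-3K\zeta.$$
Each new plan is the only new plan sampled with probability at least $(1-K/n)/n$. Thus the round increases $\mathbb EH_k$ by at least $\frac1n\sum_z\Gamma(z)-K^2/n^2$. With $k=n-r$, Lemma 2(i) gives
$$\mathbb EH_k(X^r)-\mathbb EH_{k+1}(X^{r-1})\ge(\rho_k-\rho_{k+1})\mathrm{OPT}+\frac{p^r\cdot(u^r-L\mathbf 1)-3K\zeta}{n}-\frac{K^2}{n^2}. \tag{8}$$

Put $\bar u=\frac1n\sum_ru^r=\sum_c\lambda_cu(z_c)$. The regret bound for projected gradient ascent (Zinkevich 2003), against the fixed prices $0$ and $B$, states that for each pool
$$\frac1n\sum_rp_i^r(u_i^r-L)\ge B(\bar u_i-L)_+-\frac{B(K+L)}{\sqrt n}.$$
Choose $n$ and $\zeta$ so that $3K\zeta+K^2/n+|I|B(K+L)/\sqrt n\le\eta$. Summing (8) and using (7), we obtain
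$$1\ge\mathbb EF(\Theta Z)\ge\kappa\,\mathrm{OPT}+B\sum_i(\bar u_i-L)_+-\eta.$$
This proves the reward bound. It also gives $\bar u_i-L\le2/B=\epsilon$. □

*Proof of Theorem 1:* If $K<\epsilon^{-3}$, enumerate the candidate sets. The second stage is then a concave program in the fluid model, and submodular maximization under a matroid in the individual model. Both admit a $(1-1/e-\epsilon)$-approximation, and $\kappa\le\mathbb P(N\ge1)=1-1/e$.

Otherwise, run Algorithm 1 and multiply every $\lambda_c$ by $1-\epsilon$. By diminishing returns, this keeps at least a $1-\epsilon$ fraction of $\mathbb EF(\Theta Z)$. The new portfolio satisfies the hypotheses of Proposition 1. The rounding rule returns a feasible solution even if an estimate has failed. The expected reward is at least $(1-\epsilon)^3\kappa\,\mathrm{OPT}-2\eta\ge(\kappa-5\epsilon)\mathrm{OPT}$. Rescale $\epsilon$. □

COROLLARY 1. *If $K\ge(5/\epsilon)^3$, the guarantees of Theorem 1 also hold when the platform selects a new candidate set of size at most $K$ in every period.*

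*Proof of Corollary 1:* Treat each content-period pair as a content. In Algorithm 1, select $K$ plans for each period, and replace $K$ by $K$ times the number of periods in the step size and error bounds. In Proposition 1, fill the pools from the whole sample, and then discard the pieces of each period that has more than $K$ sampled plans. A piece survives this step on a nonincreasing event of probability at least $1-\epsilon$, so (6) is unchanged. □

## 6. Hardness

We first describe a constant-size market. Some candidate sets serve it perfectly, whereas a random set of the same density does not.

### 6.1. A market with correlated congestion

The market has $L$ *blocks*, each containing $d$ *classes*. A *role* is a pair $(k,a)$, where $k$ is a class and $a\in[Q]$. Only some roles are *available*.

There is a pool for each vector $y\in[Q]^{Ld}$, indexed by the classes. Pool $y$ gives an amount $x(k,y)\in[0,1]$ to the role $(k,y_k)$. This amount must be zero unless the role is available, and $\sum_kx(k,y)\le L$.

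There is an *audience* for each triple $(\ell,y,y')$, where $\ell$ is a block and $y,y'\in[Q]^{Ld}$. Its *load* is
$$\sum_{k\text{ in block }\ell}x\big(k,\ y[k\leftarrow y'_k]\big),$$
where $y[k\leftarrow y'_k]$ is $y$ with coordinate $k$ replaced by $y'_k$. The pools that feed one audience are thus nearly identical.

Fix a concave nondecreasing $\varphi:\mathbb R_+\to[0,1]$ with $\varphi(0)=0$. The *value* of an allocation is the average of $\varphi(\text{load})$ over the audiences.

LEMMA 3. (i) *If all roles of one class in each block are available, some allocation gives every audience load 1.*

(ii) *For every $\epsilon>0$, there are a rational $s>1$ and an integer $d\ge s$ with the following property. If $sQ/d$ is an integer and each class has at most $sQ/d$ available roles, then every allocation has value at most $\mathbb E\varphi(N\Theta)+\epsilon$.*

*Proof of Lemma 3:* For (i), let every pool give amount 1 to each of the $L$ chosen classes.

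For (ii), we may add available roles and relabel, so that each class has exactly its first $sQ/d$ roles available. Let $n_\ell(y)$ count the available roles $(k,y_k)$ in block $\ell$.

The value is concave in $x$. It is invariant under permuting the classes within a block, and under permuting the roles of a class in any way that preserves availability. By averaging, we may assume that an available role of block $\ell$ receives from pool $y$ an amount $\theta_\ell(n(y))\le1$, where $\sum_\ell n_\ell\theta_\ell(n)\le L$. Set $\theta_\ell(n)=0$ for count vectors that do not occur.

Choose an audience uniformly. With probability at least $1-s^2/d$, no class $k$ of block $\ell$ has both $(k,y_k)$ and $(k,y'_k)$ available. In that case the load is
$$n_\ell(y')\,\theta_\ell(n(y)+e_\ell).$$
As $d\to\infty$, the counts converge in total variation to independent $\mathrm{Poi}(s)$ variables. Let $M=(M_1,\dots,M_L)$ consist of such variables, put $|M|=\sum_\ell M_\ell$, and define the concave function $\psi(\theta)=\mathbb E\varphi(\theta\cdot\mathrm{Poi}(s))$. Up to an error that vanishes uniformly in $Q$ and the allocation, the value is
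$$\begin{aligned}\frac1L\sum_\ell\mathbb E\psi(\theta_\ell(M+e_\ell))&=\frac1{Ls}\,\mathbb E\sum_\ell M_\ell\,\psi(\theta_\ell(M))\\ &\le\frac1{Ls}\,\mathbb E\Big[|M|\,\psi\big(\min\{1,L/|M|\}\big)\Big]\\ &=\mathbb E\,\psi\big(\min\{1,L/(1+|M|)\}\big).\end{aligned}$$
The equalities follow from (2), and the inequality follows from Jensen's inequality. The last expression tends to $\mathbb E\varphi(N\Theta)$ as $s\to1$. Choose $s$ first and then $d$. □

### 6.2. Reduction

A *role system* consists of a set of contents, a budget $K$, and a collection of disjoint copies of the market. In each copy, a content plays at most one role. A candidate set makes a role available if it contains a content that plays it.

PROPOSITION 3. *Fix $\epsilon>0$, $L$, a rational $s>1$ and an integer $d\ge s$. For a suitable constant $Q$, with $sQ/d$ an integer, it is NP-hard to distinguish the following role systems.*

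(Yes) *Some $K$ contents satisfy the hypothesis of Lemma 3(i) in every copy.*

(No) *For any set of at most $K$ contents, in all but a $4\epsilon$ fraction of the copies, every class has at most $sQ/d$ available roles.*

The proof is in Appendix B.

*Proof of Theorem 2:* (i) Let $\varphi(y)=\min\{1,y\}$, take $s$ and $d$ from Lemma 3, and apply Proposition 3. Use the pools of all copies. The amount that a pool gives to a role is the sum of the promotions of the contents playing that role. Let $R$ be the average value of the copies.

Truncating these amounts at 1 does not change $R$, so Lemma 3 applies to each copy. In the Yes case, $\mathrm{OPT}=1$. In the No case, $\mathrm{OPT}\le\alpha_L+5\epsilon$.

(ii) We use Feige's theorem in the form stated by Kapralov et al. (2013, Section 2). For fixed $c_0,\epsilon>0$, given a set system and an integer $b$, it is NP-hard to distinguish two cases:

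- Some $b$ sets cover the universe.
- Any $j\le c_0b$ sets cover at most a $1-(1-1/b)^j+\epsilon$ fraction of it.

Take $c_0=\ln(1/\epsilon)$. We may assume $b\ge1/\epsilon$, since bounded $b$ can be handled by enumeration. In the second case, for every $j$, any $j$ sets then cover at most a $1-e^{-j/b}+2\epsilon$ fraction.

Let $L=1$ and $\varphi(y)=1-e^{-y}$. Reduce the same satisfiability instance to both this coverage problem and the problem in Proposition 3. Give every pool the budget $b$, and give every audience its own copy of the universe.

A content playing role $(k,y_k)$ has one placement in pool $y$ for each set of the set system. This placement covers its set in every audience whose load contains the term $x(k,y)$. Let $R$ be the average covered fraction over all audiences.

In the Yes case, the available role in each pool uses the $b$ covering sets, and $R=1$. In the No case, let $x(k,y)$ be the number of placements that the role uses in pool $y$, divided by $b$. Each audience is covered to a fraction at most $\varphi(\text{load})+2\epsilon$. Lemma 3 and Proposition 3 give $\mathrm{OPT}\le\beta+7\epsilon$.

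Rescaling $\epsilon$ completes both parts. □

## 7. Conclusion

When candidates compete both for traffic and for audiences, the first stage of CGP is no longer submodular, but its approximability can still be determined exactly. The threshold is $\alpha_L$ for concave fluid rewards with diminishing returns, and $\beta$ for discrete submodular rewards. In both models, the worst congestion acts as a single random discount on all promotion that reaches an audience. In the fluid model, this loss vanishes as the number of slots grows.

Three questions remain. The first is whether the thresholds survive a general matroid constraint on the candidates, since our rounding uses independent sampling. The second is the effect of overlapping traffic budgets. The third is how much can be achieved against policies that react to the realized diffusion, which our offline benchmark excludes.

## Appendix A: Proofs in Section 5

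*Proof of Lemma 2, fluid model:* Put $g_v=\Gamma(o_v)$. Condition on $X$, $\Theta=\theta$ and $U_k=w>0$, and let $w'=(w-\theta)_+$. We claim that
$$wF\big(\theta(X+o)/w\big)\ge w'F(\theta X/w')+(w-w')\mathrm{OPT}.$$
If $\theta<w$, this is concavity applied to the points $\theta X/w'$ and $o$, with weights $w'/w$ and $\theta/w$. If $\theta\ge w$, it follows from monotonicity. Subadditivity of increments now gives
$$\sum_vw\big[F(\theta(X+o_v)/w)-F(\theta X/w)\big]\ge w'F(\theta X/w')-wF(\theta X/w)+(w-w')\mathrm{OPT}.$$
Couple $U_{k+1}$ to equal $w'$ with probability $1/n$ and $w$ otherwise. Taking expectations and dividing by $n$ proves (i).

For (ii), $\Gamma$ is the mean of random concave nondecreasing functions from $[0,1]^I$ to $[0,1]$. These functions can be sampled and evaluated. Restrict $z$ to $[\tau,1]^I$, where $\tau=\zeta/(3B|I|)$. This loses at most $\zeta/3$ in profit.

On this box, every sampled function is $1/\tau$-Lipschitz in each coordinate. Hoeffding's inequality and a union bound over a grid show that polynomially many samples approximate $\Gamma$ uniformly within $\zeta/6$. Maximize the resulting concave profit within $\zeta/3$ by the ellipsoid method. □

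*Proof of Lemma 2, individual model:* Given $X$ and $\Theta$, define
$$D(z)=F(\Theta(X+z))-F(\Theta X),\qquad\Delta_v=\mathbb E\big[R(S_{\Theta X}\cup o_v)\mid X,\Theta\big]-F(\Theta X).$$
Put $g_v=\mathbb E[W_k\,a\,\Delta_v]$. Monotonicity and submodularity give $\sum_v\Delta_v\ge\mathrm{OPT}-F(\Theta X)$. Since $W_ka/n=W_k-W_{k+1}$, part (i) follows.

For (ii), equation (3) and the same two properties give
$$\nabla D(z)\cdot o_v\ge\Theta\,(\Delta_v-D(z)).$$
Start from $z(0)=0$. At time $t\in[0,1]$, move in the direction of a plan $y$ for $v$ that maximizes
$$\mathbb E\big[W_ke^{\Theta(t-1)}\nabla D(z(t))\big]\cdot y-p\cdot u(y).$$
This is a linear program, and $o_v$ is feasible for it. Consequently,
$$\frac{d}{dt}\Big(\mathbb E\big[W_ke^{\Theta(t-1)}D(z(t))\big]-p\cdot u(z(t))\Big)\ge\mathbb E\big[W_k\Theta e^{\Theta(t-1)}\Delta_v\big]-p\cdot u(o_v).$$
Integrating over $[0,1]$ yields $\Gamma(z(1))-p\cdot u(z(1))\ge g_v-p\cdot u(o_v)$. The vector $z(1)$ is an average of plans, so it is a plan.

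All first and second partial derivatives of $D$ are bounded by 1 in absolute value. Using $m$ equal time steps therefore loses $O(|E|^2/m)$. The gradients can be estimated by sampling from (3). Polynomially many steps and samples make the total error at most $\zeta$. □

## Appendix B: Proofs in Section 6

We use the following result (Barman et al. 2021, Proposition 3.2). A label cover instance has a regular $h$-uniform hypergraph on a vertex set $W$, a label set $\Sigma$, and maps $\pi_{f,w}:\Sigma\to[P]$ for each edge $f$ and each $w\in f$. For fixed $h\ge2$ and $\delta>0$, and a sufficiently large constant $P$, it is NP-hard to distinguish two cases:

- Some labeling makes all $h$ projected labels agree on every edge.
- Under every labeling, at most a $\delta$ fraction of the edges have two vertices whose projected labels agree.

*Proof of Proposition 3:* Let $\tau=(s-1)/3$. Choose $Q\ge2$ so that $sQ/d$ is an integer and $L(d+1)e^{-2\tau^2Q/d^2}\le\epsilon$. Set
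$$h=LQ,\qquad C=h/\epsilon,\qquad r=\lceil hd^2/(\epsilon\tau^2)\rceil,\qquad\delta=\epsilon/C^2.$$
Identify the $h$ positions of an edge with the pairs $(\ell,a)\in[L]\times[Q]$.

The contents are the pairs $(\mathbf w,\boldsymbol\sigma)\in W^r\times\Sigma^r$, and $K=|W|^r$. There is one copy of the market for each outcome of the following uniform choices:

1. An edge $f=(w_1,\dots,w_h)$ and a coordinate $c\in[r]$.
2. Independently for each position $j$, a tuple $\mathbf w^j\in W^r$ whose $c$-th coordinate is $w_j$.
3. A map $\chi:[P]\to[d]$.

In this copy, for $j=(\ell,a)$, the content $(\mathbf w^j,\boldsymbol\sigma)$ plays the role $(k,a)$, where $k$ is class number $\chi(\pi_{f,w_j}(\sigma_c))$ of block $\ell$. The tuples $\mathbf w^j$ are distinct, so no content plays two roles. The construction has polynomial size.

*Yes case.* For each tuple of vertices, select its tuple of labels under the satisfying labeling. In each copy, all positions have the same projection. Hence all roles of one class in each block are available.

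*No case.* Fix a set of at most $K$ contents. Let $\nu(\mathbf w)$ count those with first component $\mathbf w$. Then $\mathbb E\nu\le1$ for a uniform tuple. Choose a copy uniformly. We exclude four events, each of probability at most $\epsilon$.

(a) *Some position has $\nu(\mathbf w^j)>C$.* By regularity, the tuple at a uniformly random position is uniform. Markov's inequality and a union bound give probability at most $h/C=\epsilon$.

(b) *Event (a) does not occur, and selected contents at two different positions have the same projection.* Define a random labeling as follows. Choose $c$ uniformly. Independently for each vertex $w$, choose a uniform tuple with $c$-th coordinate $w$, choose a uniform selected content with that tuple, and give $w$ its label $\sigma_c$. If there is no such content, use any label.

The expected fraction of edges with an agreeing pair is at least the probability of (b) divided by $C^2$. Thus (b) has probability at most $\delta C^2=\epsilon$.

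(c) *Some position has $\mu_c(w_j)>1+\tau$.* Here $\mu_c(w)$ is the mean of $\min\{\nu,d\}$ over the tuples with $c$-th coordinate $w$. The coordinates of a uniform tuple are independent, so
$$\sum_{c=1}^r\mathrm{Var}(\mu_c)\le\mathrm{Var}(\min\{\nu,d\})\le d^2.$$
Each $\mu_c$ has mean at most 1. Chebyshev's inequality and regularity bound the probability by $hd^2/(r\tau^2)\le\epsilon$.

(d) *None of (a)–(c) occurs, and some class has more than $sQ/d$ available roles.* First condition on a pair $(f,c)$ that avoids (c). The tuples are then independent. By Hoeffding's inequality, except with probability $Le^{-2\tau^2Q/d^2}$, every block $\ell$ satisfies
$$\sum_{a\in[Q]}\min\{\nu(\mathbf w^{(\ell,a)}),d\}\le(1+2\tau)Q.$$

Next condition on tuples that satisfy these bounds and avoid (a) and (b). Different positions now use disjoint arguments of $\chi$. For a class $k$ of block $\ell$, the roles $(k,a)$ are therefore available independently, each with probability at most $\min\{\nu(\mathbf w^{(\ell,a)}),d\}/d$. Their number exceeds $(1+3\tau)Q/d=sQ/d$ with probability at most $e^{-2\tau^2Q/d^2}$. A union bound over the $Ld$ classes and the choice of $Q$ show that (d) has probability at most $\epsilon$.

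Outside these four events, every class has at most $sQ/d$ available roles. □
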